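\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Relaxation of the Minority Game with Real Histories:\\
The Exact Transient at High Diversity and Low Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine rigorously how the Minority Game with real histories
approaches its steady state. There are $N$ agents, each with two random
strategies, step payoffs and a random initial preference. We assume that
the number $D=2^m$ of histories is at most $N^{1/3-\beta}$ for some
$\beta>0$, and that the diversity $\rho$ diverges faster than any power of
the memory $m$. For every such memory, we obtain the duration of the
macroscopic transient as an explicit function of the initial imbalances.
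When $m\to\infty$, it is asymptotically $D\sqrt{2\pi\rho\log 2D}$, with
Gumbel fluctuations. This is $\sqrt2$ times its value for random
histories. In the same limit the entire transient is described by one
distributional equation, which gives the history frequencies,
predictability, accumulated volatility and wealth spread at every scaled
time. Real histories leave the game strictly more predictable than random
ones throughout the transient.
\end{abstract}

\maketitle

\section{Introduction}

A population that competes for a scarce resource can learn to share it
without central control. The learning takes time, and in a market or a
communication network this time matters as much as the quality of the
final allocation. It is hard to calculate when the agents learn from a
signal that they generate themselves. They can correct their response to a
situation only when it arises, and how often it arises depends on the
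corrections already made.

The Minority Game (MG) \cite{minority} is the standard model of this
feedback. Its signal is the history of recent outcomes. Cavagna observed
that replacing the real history by a random one changes the volatility
little \cite{cavagna}, and the replica and generating functional solutions
were developed for random histories \cite{challet,heimel}. Differences
between the two versions were later found in the steady state
\cite{memory,ho}. Coolen derived generating functional equations for real
histories and studied their stationary solutions by an expansion
\cite{coolen}. We know of no exact solution for the transient with real
histories at large memory.

Two studies come closest. Jefferies, Hart and Johnson \cite{jefferies}
described the recovery from a perturbation as a walk on the de Bruijn
graph, whose vertices turn one by one from persistent to antipersistent.
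They noted that the walk is at first confined to a few vertices. Wong, Lim
and Gao \cite{wong,wlg} introduced a diversity $\rho$ of initial
preferences and showed that it reduces the dynamics to small rectilinear
steps in phase space. For memory $m=1$ they traced all convergence paths,
obtaining the mean convergence time $(2+\sqrt2)\sqrt\rho$ and the wealth
spread $\pi\rho$. They also argued that real and random histories have the
same steady-state behavior in their scaling regime.

Here we solve the transient of their model for all memories with
$2^m\le N^{1/3-\beta}$, when $\rho$ diverges faster than any power of $m$.
No upper bound on $\rho$ is needed, so their kinetic sampling and waiting
regimes are included. We find that real and random histories differ at
leading order. At large memory the frequencies of real histories obey a
closed equation for a flow that merges and splits. This equation is easy
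to guess if the de Bruijn graph is treated as a tree. The graph is not an
expander, however, and its local structure does not exclude a flow whose
density varies slowly from region to region. Excluding this is the main
part of the proof.

Section~\ref{sec:mg} defines the game and states the results.
Sections~\ref{sec:time} and \ref{sec:gumbel} treat the convergence time.
The flow equation is solved in Section~\ref{sec:flow} and derived from the
game in Sections~\ref{sec:mix} and \ref{sec:limit}. Its consequences are
worked out in Section~\ref{sec:wealth}, and Section~\ref{sec:discuss}
discusses what remains open.

\section{\label{sec:mg}The Minority Game}

We use the model of \cite{wlg} with two strategies per agent. The number
$N$ of agents is odd. A {\it history} is a word $\mu\in\{\pm1\}^m$, with
the oldest letter first, and $D=2^m$. Agent $i$ holds two uniformly random
strategies $\xi_i,\xi_i'\in\{\pm1\}^D$ and a bias $\omega_i$, which is a
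sum of $R$ fair signs with $R$ odd. All these variables are independent.
The {\it diversity} is $\rho=R/N$.

Let $\mu(t)$ be the history and $\sigma(t)$ the winning decision at time
$t\ge0$. Let $k_\mu(t)$ be the sum of $\sigma(t')$ over the times $t'<t$
with $\mu(t')=\mu$. The cumulative step payoff of a strategy $\xi$ is then
$\xi\cdot k(t)$. Agent $i$ uses $\xi_i$ if
$\omega_i+(\xi_i-\xi_i')\cdot k>0$, and $\xi_i'$ otherwise. Writing
$A^\mu(k)$ for the population average of the responses to $\mu$, and
$A^\mu(t)=A^\mu(k(t))$, the minority rule is
\begin{equation}
\sigma(t)=-\sgn A^{\mu(t)}(t).
\end{equation}
With {\it real} histories, $\mu(0)$ is arbitrary and $\mu(t+1)$ is
obtained by appending $\sigma(t)$ to $\mu(t)$ and deleting the first
letter. The game thus walks on the de Bruijn graph, whose vertices are the
histories and whose $2D$ edges are the words $e=(\mu,\sigma)$ of length
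$m+1$. With {\it random} histories, the $\mu(t)$ are independent and
uniform. Histories are real unless stated otherwise.

Throughout, $N\to\infty$, and $m\ge1$ and $\rho$ depend on $N$ so that
\begin{equation}\label{regime}
D\le N^{1/3-\beta}\ \text{ for a fixed }\beta>0,
\qquad \rho/m^K\to\infty\ \text{ for every }K .
\end{equation}
For fixed $m$ this just requires $\rho\to\infty$. ``With high
probability'' means with probability tending to one. The letters $C,c$
denote positive constants that may change from line to line. We put
\begin{equation}
\ell=\sqrt{\pi\rho/2},\qquad
\eta=C_0(D^3/N)^{1/4}\log N,\qquad \epsilon=\eta+1/\ell,
\end{equation}
with $C_0$ a large constant. By (\ref{regime}), $m^K\epsilon\to0$ for
every $K$. Counts are measured in units of $\ell$. Thus $\kappa=k/\ell$,
and $\ell n_\mu(t)$ and $\ell x_e(t)$ are the numbers of steps before time
$t$ that leave $\mu$ and that use $e$, respectively. The initial
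imbalances $-\sqrt N A^\mu(0)$ are approximated by independent standard
Gaussians $Z_\mu$, constructed in Lemma~\ref{linear} below.

We define the {\it convergence time} $T$ as the first time by which every
history has been followed by both outcomes. It is denoted $T_{\rm rand}$
for random histories. For an edge $e=e_1\cdots e_{m+1}$ and $0\le i\le m$,
let $B_i(e)$ be the set of the $2^i$ histories that end in
$e_1\cdots e_{m-i}$, and set
\begin{equation}\label{G}
G_e(z)=\sum_{i=0}^m e_{m+1-i}\,2^{-i}\sum_{\mu\in B_i(e)}z_\mu .
\end{equation}

\begin{theorem}\label{time}
Assume (\ref{regime}). With high probability,
\begin{equation}
\Bigl|\frac{T}{D\ell}-\max_e\bigl(-G_e(Z)\bigr)\Bigr|\le9m\epsilon,
\qquad
\Bigl|\frac{T_{\rm rand}}{D\ell}-\max_\mu|Z_\mu|\Bigr|
\le3\epsilon+\ell^{-1/4},
\end{equation}
and in either game $\sqrt N|A^\mu(t)|\le2\epsilon$ for all $\mu$ and all
$t$ from the convergence time on.

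If in addition $\rho^2D^7(\log N)^4/N\to0$, then with high probability the
real-history game enters an orbit of period $2D$, which uses each edge
once, at a time between $T-2D$ and $T$.
\end{theorem}

Thus $T$ always marks the end of the macroscopic transient. Under the
additional condition it also agrees, up to one period, with the entrance
time into the attractor studied in \cite{wlg}.

\begin{theorem}\label{gumbel}
Assume (\ref{regime}) and $m\to\infty$. Let $u=\sqrt{2\log2D}$ and
$u'=u-(\log\log2D+\log4\pi)/(2u)$. Then each of
\begin{equation}
u\Bigl(\frac{T}{\sqrt2\,D\ell}-u'\Bigr)
\qquad\text{and}\qquad
u\Bigl(\frac{T_{\rm rand}}{D\ell}-u'\Bigr)
\end{equation}
has the limiting distribution function $\exp(-e^{-y})$. In particular
$T/T_{\rm rand}\to\sqrt2$ in probability.
\end{theorem}

Our main result describes the game before it converges. For $n\ge0$ let
\begin{equation}
[z]_n=\sgn(z)\min(|z|,n),\qquad \phi(n,z)=\tfrac12\bigl(n+[z]_n\bigr).
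\end{equation}
The {\it flow equation} is the equality in distribution
\begin{equation}\label{rde}
X\overset{d}{=}\phi(n,Z),\qquad n=X_1+X_2,
\end{equation}
where $X_1,X_2$ are copies of $X\ge0$, $Z$ is a standard Gaussian, and
$X_1,X_2,Z$ are independent.

\begin{theorem}\label{main}
For each $\tau>0$, exactly one law with mean $\tau/2$ and finite variance
solves Eq.~(\ref{rde}). Assume (\ref{regime}) and $m\to\infty$, and let
$t=\lfloor\tau D\ell\rfloor$. The empirical distribution over histories of
$\bigl(\sqrt NA^\mu(0),\,n_\mu(t),\,\sqrt NA^\mu(t)\bigr)$ converges
weakly, in probability, to the law of $(Z,\,n,\,Z-[Z]_n)$. Moreover, in
probability,
\begin{align}
\frac ND\sum_\mu A^\mu(t)^2&\to H(\tau)\equiv\E(|Z|-n)_+^2,\label{H}\\
\frac N{D\ell}\sum_{t'<t}A^{\mu(t')}(t')^2
&\to\tfrac13\E\bigl[|Z|^3-(|Z|-n)_+^3\bigr],\label{vol}\\
\frac1{D\ell^2}\sum_\mu k_\mu(t)^2
&\to W(\tau)\equiv\E\min(|Z|,n)^2.\label{W}
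\end{align}
For random histories the same limits hold with $n$ replaced by the
constant $\tau$.
\end{theorem}

These three quantities are the predictability, the accumulated volatility
and the wealth spread. Indeed $\sum_\mu k_\mu^2$ is the variance of the
cumulative payoff over all strategies, which is the measure of wealth
spread used in \cite{wlg}. Write $H_{\rm rand}(\tau)=\E(|Z|-\tau)_+^2$.

\begin{theorem}\label{props}
The solution of the flow equation has the following properties.

(a) $W(\tau)=\Var n$.

(b) $\PP(n>|Z|)=\PP(X>0)^2$, and
$\PP(n>0)\sim2(2/\pi)^{1/4}\sqrt\tau$ as $\tau\to0$.

(c) $H(\tau)>H_{\rm rand}(\tau)$ for every $\tau>0$. As $\tau\to\infty$,
$\log H(\tau)\sim-\tau^2/4$, whereas
$\log H_{\rm rand}(\tau)\sim-\tau^2/2$.
\end{theorem}

The analysis starts from the step size, whose disorder average was
calculated in \cite{wlg}. Since the trajectory depends on the disorder, we
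need an estimate that holds for all payoff vectors at once.

\begin{lemma}\label{linear}
The game can be coupled with independent standard Gaussians $Z_\mu$ so
that, with high probability,
\begin{equation}
\bigl|\sqrt NA^\mu(k)-(k_\mu/\ell-Z_\mu)\bigr|\le\eta
\end{equation}
for all $\mu$ and all integer vectors with $|k|_\infty\le\ell\log N$.
\end{lemma}

\begin{proof}
The variables $NA^\mu(0)$ are independent sums of $N$ fair signs.
Tusn\'ady's inequality \cite{tusnady} gives a coupling with
$|\sqrt NA^\mu(0)+Z_\mu|\le(2+Z_\mu^2/4)/\sqrt N$. With high probability
this is $o(\eta)$ for all $\mu$. With $d_i=(\xi_i-\xi_i')/2$ we have
\begin{equation}\label{incr}
N[A^\mu(k)-A^\mu(0)]
=\sum_id_i^\mu\bigl[\sgn(\omega_i+2d_i\cdot k)-\sgn\omega_i\bigr].
\end{equation}
Uniformly in $j\ge1$, the binomial law satisfies
$\PP(\omega=2j-1)=\sqrt{2/\pi R}+O(j^2R^{-3/2})$. Hence
$\E\sgn(\omega+2j)=2j\sqrt{2/\pi R}+O(|j|^3R^{-3/2})$ for all integers
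$j$. Also $\E[d^\mu\,d\cdot k]=k_\mu/2$ and
$\E|d\cdot k|^3\le C|k|_2^3$. In the stated range,
$|k|_2/\sqrt R\le C\theta$ with $\theta=\sqrt{D/N}\log N$. The mean of
(\ref{incr}) is therefore $\sqrt Nk_\mu/\ell+O(N\theta^3)$, and each
summand is nonzero with probability at most $C\theta$.

For the fluctuations we use the relative Vapnik--Chervonenkis inequality
\cite{bbl}. If a class of events picks out at most $S$ subsets from any
$2N$ points, then with probability at least $1-1/N$ the count of every
event $E$ of the class in $N$ independent samples is within
$C\bigl(\sqrt{N\PP(E)\log(SN)}+\log(SN)\bigr)$ of its mean. The sum
(\ref{incr}) is a combination of four counts, with coefficients $\pm2$.
Each of the four events prescribes $d^\mu$ and $\sgn\omega$ and requires
$(\omega,d)$ to lie in a half-space, so $\log S\le CD\log N$. After
division by $\sqrt N$, the total error is at most
$C(\sqrt N\theta^3+\sqrt{\theta D\log N}+D\log N/\sqrt N)\le\eta/2$.
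\end{proof}

\begin{lemma}\label{clip}
With high probability, for every sequence of histories, all $t$ and all
$\mu$,
\begin{equation}\label{clipeq}
\bigl|\kappa_\mu(t)-[Z_\mu]_{n_\mu(t)}\bigr|\le2\epsilon,
\qquad |\kappa_\mu(t)|\le|Z_\mu|+\epsilon .
\end{equation}
If $n_\mu(t)>|Z_\mu|+\epsilon$, both outcomes have followed $\mu$. If both
outcomes have followed $\mu$, then $|\kappa_\mu(t)-Z_\mu|\le\epsilon$, and
hence $n_\mu(t)\ge|Z_\mu|-\epsilon$.
\end{lemma}

\begin{proof}
We may assume $\max|Z_\mu|\le\frac12\log N$. By induction on $t$, the
second bound then keeps $k$ in the range of Lemma~\ref{linear}. Each visit
to $\mu$ moves $\kappa_\mu$ by $1/\ell$, and the move is towards $Z_\mu$
whenever $|\kappa_\mu-Z_\mu|>\eta$. Thus $\kappa_\mu=[Z_\mu]_{n_\mu}$
until the first time that $\kappa_\mu\sgn Z_\mu\ge|Z_\mu|-\eta$, and only
the outcome $\sgn Z_\mu$ has occurred up to then. From that time on,
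$|\kappa_\mu-Z_\mu|\le\epsilon$ and $n_\mu\ge|Z_\mu|-\eta$. Finally,
$n_\mu=|\kappa_\mu|$ as long as only one outcome has occurred. These facts
give all the claims.
\end{proof}

\section{\label{sec:time}Convergence Time}

With real histories, the payoff components determine how often each edge
has been used. For every walk of $t$ steps on the de Bruijn graph,
\begin{equation}\label{count}
\Bigl|2x_e(t)-\frac{t}{D\ell}-G_e(\kappa(t))\Bigr|\le\frac{5m}\ell .
\end{equation}
To see this, suppose first that the walk is closed, so that its outcomes
form a cyclic word. Let $\ell x(w)$ count the occurrences of a word $w$ in
it, with $\ell x(\emptyset)=t$. If $w$ has at most $m$ letters, then
\begin{equation}
x(w+)+x(w-)=x(w),\qquad
x(w+)-x(w-)=\sum_{\mu\text{ ending in }w}\kappa_\mu .
\end{equation}
Solving these equations along the successive prefixes of $e$ gives
$2x_e=t/(D\ell)+G_e(\kappa)$ exactly. Any walk can be closed in $m$
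further steps. These change the three terms in (\ref{count}) by at most
$2m/\ell$, $m/\ell$ and $2m/\ell$, which proves the inequality.

\begin{proof}[Proof of Theorem~\ref{time}]
By Lemma~\ref{clip}, $\kappa$ is bounded. Equation~(\ref{count}) then
shows that every edge is eventually used, so $T$ is finite. At time $T$ we
have $\min_ex_e=1/\ell$ and $|\kappa-Z|_\infty\le\epsilon$. Since
$|G_e(z)|\le(m+1)|z|_\infty$, minimizing over $e$ in (\ref{count}) gives
the formula for $T$, with error at most
$(m+1)\epsilon+(5m+2)/\ell\le9m\epsilon$. The bound on $A^\mu$ follows
from Lemmas~\ref{linear} and \ref{clip}.

For random histories, $\ell n_\mu(t)$ is binomial with mean $t/D$. At any
given $t\le2D\ell^{5/4}$, Bernstein's inequality gives
\begin{equation}\label{bern}
\PP\Bigl(\max_\mu|n_\mu(t)-t/(D\ell)|\ge\ell^{-1/4}\Bigr)
\le2De^{-c\ell^{1/4}}\to0 .
\end{equation}
With high probability $\max|Z_\mu|\le\ell^{1/4}$. Condition on $Z$, apply
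(\ref{bern}) at the integers nearest to
$D\ell[\max|Z_\mu|\pm(2\epsilon+\ell^{-1/4})]$, and use Lemma~\ref{clip}.
This gives the formula for $T_{\rm rand}$.

The additional hypothesis says that $D\ell\eta\to0$. With high probability
no $\ell Z_\mu$ is then within $\ell\eta$ of an integer, so the outcome at
$\mu$ is always $\sgn(Z_\mu-\kappa_\mu)$. From time $T$ on, each vertex is
therefore left by the edge that was not used at the previous visit. This
is the rotor-router walk. At time $T$, the last-used edges lead from every
vertex to the current one, because last-visit times increase along them.
On a connected Eulerian digraph, a rotor-router walk started from such a
state traverses every edge once and returns to that state
\cite{priezzhev,holroyd}. The vector $k$ returns as well. Hence the game
is periodic from time $T$ on. Since each period uses every edge, it cannot
have been periodic before time $T-2D$.
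\end{proof}

Take $m=1$ and write $(x,y)=-(Z_+,Z_-)$. Theorem~\ref{time} gives
\begin{equation}
T/\ell=\max(3x+y,\,-x+y,\,-x-3y)+o(1).
\end{equation}
These are the three regions found in \cite{wlg}, and the limit law of
$T/\sqrt\rho$ has their mean $2+\sqrt2$.

Equation~(\ref{count}) holds for any sequence of outcomes. It follows that
no sequence can bring $\kappa$ within $\epsilon$ of $Z$ in fewer than
$T-O(m\epsilon D\ell)$ steps. To leading order, the selfish agents
generate a shortest record that produces the required payoffs.

\section{\label{sec:gumbel}Convergence Time at Large Memory}

\begin{proof}[Proof of Theorem~\ref{gumbel}]
The errors in Theorem~\ref{time} are $o(1/u)$. The claim for
$T_{\rm rand}$ is then the classical limit law of $\max|Z_\mu|$. For $T$
it suffices, by symmetry, to study $\max_eG_e$ with $G_e=G_e(Z)$.

The sets $B_i(e)$ and $B_j(f)$ are either disjoint or nested. The averages
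of $Z$ over them have covariance $0$ or $2^{-\max(i,j)}$ accordingly. Let
$M=\lceil2\log_2m\rceil$. The terms with $\max(i,j)>M$ contribute
$O(M2^{-M})=o(1/m)$ to any covariance of $G_e$ and $G_f$.

Call $e$ regular if $B_0(e),\dots,B_M(e)$ are disjoint. In that case
\begin{equation}
\Var G_e=\sum_{i\le M}2^{-i}+o(1/m)=2+o(1/m).
\end{equation}
If $B_i(e)$ meets $B_j(e)$ with $i<j\le M$, then $e_1\cdots e_{m-i}$ has
period $j-i$, which leaves at most $2^{j+1}$ choices of $e$. So there are
only $m^{O(1)}$ irregular edges. Every $G_e$ has standard deviation at
most $\sum_i2^{-i/2}<4$. The maximum over irregular edges is thus
$O(\sqrt{\log m})$ in probability and can be ignored.

For each $e$, only $m^{O(1)}$ edges $f$ have
$B_i(e)\cap B_j(f)\ne\emptyset$ for some $i,j\le M$. Call such pairs
close. All other regular pairs have correlation $o(1/m)$. Next let
$e\ne f$ be regular, and let $\mu$ be the initial vertex of $e$. If $f$
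starts elsewhere, the coefficient of $Z_\mu$ has modulus $1+o(1)$ in $G_e$
and at most $\frac12+o(1)$ in $G_f$, so
$\Var(G_e\pm G_f)\ge\frac14-o(1)$. If $f$ also starts at $\mu$, then
$G_e-G_f=\pm2Z_\mu$ and the correlation is $o(1)$. In both cases the
correlation $r_{ef}$ satisfies $|r_{ef}|\le1-c$.

We now use the normal comparison lemma \cite{llr}. For standard Gaussians
with $|r_{ef}|\le1-c$, the probability that all are at most $v$ differs
from its value for independent variables by at most
\begin{equation}
C\sum_{e\ne f}|r_{ef}|\exp\bigl[-v^2/(1+|r_{ef}|)\bigr].
\end{equation}
For $v=u'+y/u$ we have $e^{-v^2}=O(m/D^2)$. Close pairs contribute at most
$m^{O(1)}D^{1-2/(2-c)}\to0$. The other pairs contribute
$D^2\cdot o(1/m)\cdot O(m/D^2)\to0$. The maximum of the standardized
regular $G_e$ therefore has the same limit law as that of $2D$ independent
Gaussians. Replacing each standard deviation by $\sqrt2$ changes this
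maximum by $o(1/u)$.
\end{proof}

\section{\label{sec:flow}The Flow Equation}

The function $\phi(n,z)$ is nondecreasing and $1$-Lipschitz in $n$, and
$\phi(n,z)+\phi(n,-z)=n$. Thus a vertex merges two incoming flows and
divides the sum between its outgoing edges.

Consider the infinite binary tree directed towards an output edge, with an
independent Gaussian at each vertex. Put the constant flow $\lambda>0$ on
the edges $j$ levels upstream, and apply $\phi$ at each vertex. Call the
output $X^{(j)}$. Given $n$, the variable $[Z]_n$ is symmetric and has
second moment at most 1. Hence $\E X^{(j)}=\lambda$ and
$\Var X^{(j+1)}\le\frac12\Var X^{(j)}+\frac14$, so that
$\Var X^{(j)}\le\frac12$. For the same reason, any solution of (\ref{rde})
with finite variance has $\Var X\le\frac12$.

Fix $a>0$ and define
\begin{equation}\label{gamma}
\gamma=\tfrac3{16}\inf\PP(|Z|\le X/2),
\end{equation}
where the infimum is over $X\ge0$ independent of $Z$, with $\E X\ge a$ and
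$\Var X\le\frac12$. The Paley--Zygmund inequality shows that $\gamma>0$.
From now on, constants may depend on $a$.

\begin{lemma}\label{contract}
Let $X,X'\ge0$ be square integrable, with $\E X\ge a$ and
$\Var X\le\frac12$. Suppose that $\delta=X'-X$ either has mean zero or is
nonnegative. Let $(n,n')$ be the sum of two independent copies of
$(X,X')$, and let $Z$ be an independent standard Gaussian. Then
\begin{equation}
\E[\phi(n',Z)-\phi(n,Z)]^2\le(1-\gamma)\E\delta^2+(\E\delta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The variables $\delta_\pm=\phi(n',\pm Z)-\phi(n,\pm Z)$ have the same law,
and their sum is $n'-n=\delta_1+\delta_2$. Hence
$\E\delta_+^2=\E\delta^2+(\E\delta)^2-\E\delta_+\delta_-$, where
$\delta_+\delta_-\ge0$ by monotonicity. If $|Z|\le n/2$, the difference
quotient of $\phi(\cdot,-|Z|)=\frac12(\cdot-|Z|)_+$ between $n$ and $n'$
lies in $[\frac14,\frac12]$. Therefore
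\begin{equation}
\E\delta_+\delta_-\ge\tfrac3{16}
\E\bigl[(\delta_1+\delta_2)^2;\,|Z|\le X_2/2\bigr]\ge\gamma\,\E\delta^2 .
\end{equation}
In the last step $\delta_1$ is independent of $(\delta_2,X_2,Z)$, and the
cross term is nonnegative under either hypothesis.
\end{proof}

For $\lambda\ge a$ the lemma gives
\begin{equation}\label{cauchy}
\E\bigl(X^{(j+1)}-X^{(j)}\bigr)^2\le(1-\gamma)^j .
\end{equation}
So $X^{(j)}$ converges in $L^2$ to a solution of (\ref{rde}) with mean
$\lambda$. Given two solutions with mean $\lambda$ and finite variance,
couple them in any way and apply the lemma repeatedly. The mean square
difference tends to zero, so their laws coincide. Since $a$ is arbitrary,
this proves the first statement of Theorem~\ref{main}.

We shall also compare the outputs for the inputs $\lambda$ and
$\lambda+h$, where $h>0$. Their difference $\delta^{(j)}$ satisfies, again
by the lemma,
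\begin{equation}\label{second}
\delta^{(j)}\ge0,\qquad\E\delta^{(j)}=h,\qquad
\E(\delta^{(j)})^2\le h^2/\gamma .
\end{equation}

\section{\label{sec:mix}Mixing of Histories}

We return to the de Bruijn graph, with $m$ large. For a function $x$ on
the edges, let $I_\mu(x)$ be its sum over the two edges entering $\mu$.
For $x\ge0$ define
\begin{equation}
(Fx)_{(\mu,\sigma)}=\phi\bigl(I_\mu(x),\sigma Z_\mu\bigr).
\end{equation}
The map $F$ preserves order and total mass. Set $h=m^{-5}$, and let
$r=O(\log m)$ be the least integer with $(1-\gamma)^{r/2}\le h^2$. In
particular $2^r=m^{O(1)}$.

Fix $\lambda\ge a$, and let $Y=F^r\lambda$ be the result of applying $F$
$r$ times to the constant function $\lambda$. The linearization of $F$ at
$Y$ is
\begin{equation}\label{P}
(Px)_{(\mu,\sigma)}=w_{(\mu,\sigma)}I_\mu(x),\qquad
w_{(\mu,\sigma)}=
\begin{cases}
\frac12,&|Z_\mu|\le I_\mu(Y),\\
\mathbf 1\{\sigma Z_\mu>0\},&\text{otherwise.}
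\end{cases}
\end{equation}
The weights $w$ define a random walk in the environment $Z$. Those at
$\mu$ depend only on the values of $Z$ on $S(\mu)$, the set of vertices
from which $\mu$ can be reached in at most $r$ steps. Let $p_j^\mu(e)$ be
the probability, given $Z$, that the walker started at $\mu$ uses $e$ at
its $j$th step.

\begin{lemma}\label{mix}
Let $L_0=\lfloor m/5\rfloor$, $L=\lfloor m/4\rfloor$, $t_0=2m^2$ and
$t_*=t_0+L-L_0$. If $\mu,\nu$ are independent uniform vertices, then for
large $m$, uniformly in $\lambda\ge a$,
\begin{equation}
\E\sum_e\bigl|p_{t_*}^\mu(e)-p_{t_*}^\nu(e)\bigr|\le D^{-c}.
\end{equation}
\end{lemma}

The proof follows two walkers and averages over their common environment,
a device also used for walks on random digraphs \cite{bcs}. For an edge
$e$, we write $e^*$ for the other edge with the same terminal vertex. It
differs from $e$ only in its first letter.

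\begin{proof}
{\it Step 1: one walker.} A path of $j\le t_*$ steps is a word $V$ of
$m+j$ letters. Its vertex $V[i]$ consists of the letters $i+1,\dots,i+m$.
Call $V$ {\it alive} if no subword of length $L_0$ occurs twice among its
first $m+\min(j,t_0)$ letters. Prefixes of alive words are alive, and no
subword of length $L$ occurs twice in an alive word. A uniform word fails
to be alive with probability at most $(m+t_0)^22^{-L_0}\le D^{-c}$.

Let $V$ be alive, and consider $V$ together with all paths of at most $r$
steps that end on it. The last $L$ letters of any vertex in this union
form a subword of $V$. Any edge of the union leaving that vertex appends
the letter that follows this subword in $V$. Since the subword occurs only
once, the union is a tree directed towards $V[j]$.

The probability of $V$ given $Z$ depends only on the values of $Z$ on
$S(V)=\bigcup_{i<j}S(V[i])$. By the tree property, reversing the sign of
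$Z_{V[j]}$ leaves this probability unchanged and exchanges the two weights
at $V[j]$. We thus have the {\it fair coin rule}: after averaging over
this sign, the next letter of an alive walker is uniform. Averaging over
the signs along the path, from the last to the first, shows that a walker
with uniform start follows each alive $V$ with probability $2^{-m-j}$.

{\it Step 2: two walkers separate.} Take two walkers, independent given
$Z$, with either a common uniform start or independent uniform starts. We
claim that, for $q\le j\le t_*$,
\begin{equation}\label{together}
\PP(\text{the first is alive at time }j,
\text{ and their last }q\text{ edges agree})\le(1-\gamma)^{q-1}.
\end{equation}
For an edge $e$ entering $\mu$, put $\chi_e=\mathbf 1\{|Z_\mu|\le Y_e\}$.
If $\chi_e=1$, both weights at $\mu$ are $\frac12$. Fix the alive word $V$
of the first walker. By the tree property, the variables $\chi_{e^*}$, for
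$e$ on $V$, are independent and do not involve the signs of $Z$ on $V$. By
(\ref{gamma}), each has mean at least $4\gamma$. Given $Z$, the second
walker follows the last $q$ edges of $V$ with probability at most
$\prod(1-\chi_{e^*}/2)$, the product being over the first $q-1$ of these
edges. Averaging first over the signs on $V$ and then over the remaining
variables, and summing over $V$, gives (\ref{together}).

{\it Step 3: the probability of merging.} Let $m^2\le j\le t_*$. Let
$V,V'$ be the words of the two walkers after $j$ steps, and let $e$ be the
last edge of $V$. Let $\mathcal G$ be the information consisting of $V$
and the values of $Z$ on $S(V)$, and put
$Q=\PP(V'\text{ is alive and ends with }e^*\mid\mathcal G)$. We claim
that, for both kinds of start,
\begin{equation}\label{merge}
\E\Bigl[\Bigl|Q-\frac1{2D}\Bigr|;\,V\text{ alive}\Bigr]\le D^{-1-c}.
\end{equation}

For a common start, let $b$ be the first step at which the walkers choose
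different letters. For independent starts put $b=0$. By (\ref{together}),
we may discard the event $b>j-m-1$, whose probability is $o(D^{-2})$ when
$V$ is alive. Condition on $\mathcal G$ and $b$. The values of $Z$ outside
$S(V)$ remain independent standard Gaussians. So the second walker, while
alive, obeys the fair coin rule at every vertex outside $S(V)$.

Say that $V'$ has a {\it contact} at time $i$ if $b\le i<j$ and
$V'[i]\in S(V)$. At a contact, the last $m-r$ letters of $V'[i]$ form a
subword of $V$. There are two restrictions on them.

(i) For a common start, fewer than $L$ of them belong to the common prefix
of $V$ and $V'$. Otherwise this subword would have the same position in
both words. It would then contain letter $m+b$, where the words differ.

(ii) If $V'$ ends with $e^*$, then $i<j-(m-L)$, so at most $L$ of them
belong to the final word $e^*$. Otherwise the last $L$ letters of $V'[i]$
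would lie among the last $m$ letters of $V'$, which agree with those of
$V$. The route from $V'[i]$ to the root of the tree of Step 1 would then
follow $V'$ and arrive by $e^*$. But all routes from $S(V)$ arrive by $e$.

Let $U$ consist of the first $m+b$ letters of $V'$ followed by $j-b$ fair
letters. For independent starts all letters of $U$ are fair. We can couple
$U$ and $V'$ so that they agree until they first have a contact or cease
to be alive. Restrictions (i) and (ii) apply to $U$ as well. By (i), a
contact of $U$ requires at least $m-r-L$ fair letters to match a subword
of $V$. This has probability at most $m^{O(1)}2^{-(m-L)}$.

Suppose that $V'$ is alive, has a contact and ends with $e^*$. By (ii),
its last $m-L$ steps come after the contact and start outside $S(V)$.
Their letters are prescribed. The probability of this event is therefore
at most $m^{O(1)}2^{-2(m-L)}\le m^{O(1)}D^{-3/2}$.

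The remaining contribution to $Q$ comes from the event that $U$ ends with
$e^*$, is alive and has no contact. Since $b\le j-m-1$, the word $U$ ends
with $e^*$ with probability exactly $1/(2D)$. Condition on this. By (i)
and (ii), a contact requires at least $m-r-2L$ of the remaining fair
letters to match a subword of $V$, which has probability at most $D^{-c}$.
For each fixed $b$, the conditioned word $U$ is obtained from $V$ by
copying, reversing or resampling letters at fixed positions. It would be
uniform if $V$ were uniform. Each alive $V$ has probability $2^{-m-j}$, so
summing over the at most $t_*$ values of $b$ shows that, on average over
alive $V$, the conditioned word fails to be alive with probability at most
$t_*D^{-c}$. This proves (\ref{merge}).

{\it Step 4: contraction.} Let $g_j(e)$ be the contribution of alive paths
to $p_j^\mu(e)-p_j^\nu(e)$, and put
$\mathcal E_j=D\,\E\sum_eg_j(e)^2$. Then $\mathcal E_{t_0}$ is at most
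$2D$ times the probability that two walkers with a common start are alive
and use the same edge at step $t_0$. In that event, either their last
$m^2$ edges agree, or they use a pair $e,e^*$ at one of those steps.
Equations~(\ref{together}) and (\ref{merge}) give
$\mathcal E_{t_0}\le2m^2$.

No path ceases to be alive after time $t_0$, so $g_{j+1}=Pg_j$ for
$t_0\le j<t_*$. At the vertex entered by $e$ and $e^*$, the squares of the
two weights sum to at most $1-(\chi_e+\chi_{e^*})/4$. Hence
\begin{equation}
\sum_eg_{j+1}(e)^2\le\sum_eg_j(e)^2\bigl(1-\tfrac14\chi_{e^*}\bigr)
+\sum_eg_j(e)g_j(e^*)\bigl(1-\tfrac12\chi_e\bigr).
\end{equation}
By the tree property, $g_j(e)$ is independent of $\chi_{e^*}$. Also
$\E\chi_{e^*}\ge4\gamma$ whenever some alive path ends with $e$. The first
sum thus has mean at most $(1-\gamma)\mathcal E_j/D$.

In the second sum, the Gaussian at the terminal vertex of $e$ enters only
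through $\chi_e$. Averaging over it replaces $1-\chi_e/2$ by a function
$\Psi\in[0,1]$ of $Y_e$, which is determined by $\mathcal G$. Expanding
$g_j(e)g_j(e^*)$ gives four terms $\pm\E[\Psi Q;\,V\text{ alive}]$. Two
have a common start and a plus sign, and two have independent starts and a
minus sign. The law of $\mathcal G$ is the same in all four, so the
leading terms in (\ref{merge}) cancel. We obtain
\begin{equation}
\mathcal E_{j+1}\le(1-\gamma)\mathcal E_j+4D^{-c}.
\end{equation}
Since $t_*-t_0\ge m/20-1$, this gives $\mathcal E_{t_*}\le D^{-c}$ with a
smaller $c$. By the Cauchy--Schwarz inequality,
$\E\sum_e|g_{t_*}(e)|\le\sqrt{2\mathcal E_{t_*}}$. The paths that are not
alive have total probability at most $D^{-c}$ by Step 1, and the lemma
follows.
\end{proof}

\section{\label{sec:limit}The Large Memory Limit}

Write $\|x\|=(2D)^{-1}\sum_e|x_e|$ and $\Delta(x)=\|Fx-x\|$. We now show
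that an approximate fixed point of $F$ is determined by its total mass.
The idea, familiar from scalar conservation laws \cite{kruzhkov}, is to
compare it with an ordered family of approximate solutions. These are
\begin{equation}
Y_j=F^r(a+jh),\qquad 0\le j\le m^7 .
\end{equation}
Their increments $\delta_j=Y_{j+1}-Y_j$ are nonnegative, with
$\|\delta_j\|=h$. Let $P_j$ be the operator (\ref{P}) for $Y=Y_j$. We use
$\wedge$ and $\vee$ for the pointwise minimum and maximum.

\begin{lemma}\label{rigid}
With high probability as $m\to\infty$, every $x$ with $0\le x\le m^2/2$
and $\Delta(x)\le h^2$ satisfies $\|x-Y_j\|\le a+C/m$ for some $j$.
\end{lemma}

\begin{proof}
We first show that, with high probability, for all $i$ and $j$,
\begin{gather}
\Delta(Y_j)\le2h^2,\qquad\|\delta_i\wedge\delta_j\|\ge ch,\label{loc1}\\
\frac1D\sum_\mu I_\mu(\delta_j)\,
\mathbf 1\{I_\mu(Y_j)<|Z_\mu|<I_\mu(Y_{j+1})\}\le Ch^2.\label{loc2}
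\end{gather}
Each left side is an average over $\mu$ of a function of the Gaussians on
$S(\mu)$, bounded by $m^{O(1)}$. Each $S(\mu)$ meets only $m^{O(1)}$
others, so the average has variance at most $m^{O(1)}/D$. By Step 1 above,
the paths of length at most $r$ into $\mu$ form a tree for all but a
fraction $D^{-c}$ of the vertices. Chebyshev's inequality and a union
bound show that, with high probability, all these averages are within
$D^{-c}$ of their expectations on the tree.

On the tree, the first bound follows from (\ref{cauchy}). The density of
$|Z_\mu|$ is at most 1, so the expectation in (\ref{loc2}) is at most
$\E I_\mu(\delta_j)^2\le4h^2/\gamma$, by (\ref{second}). Finally,
$\phi(\cdot,z)$ has slope at least $\frac12$ when $z>0$. On the edge
$(\mu,\sgn Z_\mu)$ we therefore have
$\delta_i\wedge\delta_j\ge\frac12\min\bigl(\delta_i'(e),\delta_j'(e^*)\bigr)$,
where $e,e^*$ enter $\mu$ and the primes denote increments after $r-1$
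iterations. These two increments are independent. By (\ref{second}) and
the Paley--Zygmund inequality, each exceeds $h/2$ with probability at
least $\gamma/4$. This proves the second bound in (\ref{loc1}).

By Markov's inequality, with high probability the conclusion of
Lemma~\ref{mix} holds for the given $Z$ and every $P_j$, with the average
taken over $\mu,\nu$ only and with a smaller $c$. We may also assume
$|Z|_\infty\le2\sqrt m$. Since $\phi(n,z)\ge(n-|z|)/2$, this gives
$Y_{m^7}\ge m^2-r\sqrt m\ge m^2/2$. The rest of the proof is
deterministic.

Monotonicity gives $F(x\wedge y)\le x\wedge y+|Fx-x|+|Fy-y|$. Because $F$
preserves mass, it follows that
$\Delta(x\wedge y)\le2\Delta(x)+2\Delta(y)$. The same holds for $x\vee y$.
Now cut $x$ into the layers
\begin{equation}
y_j=\bigl[(x\vee Y_j)\wedge Y_{j+1}\bigr]-Y_j,\qquad 0\le j<m^7 .
\end{equation}
Then $0\le y_j\le\delta_j$, $\sum_jy_j=(x\vee Y_0)-Y_0$, and
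$\Delta(Y_j+y_j)\le Ch^2$.

The function $F(Y_j+y_j)-FY_j$ equals $P_jy_j$, except on the edges
leaving the vertices counted in (\ref{loc2}). There the two differ by at
most $I_\mu(\delta_j)$. Hence $\|P_jy_j-y_j\|\le Ch^2$, and likewise
$\|P_j\delta_j-\delta_j\|\le Ch^2$. Put $\theta_j=\|y_j\|/h\in[0,1]$ and
$v_j=y_j-\theta_j\delta_j$. The function $v_j$ has total mass zero and is
bounded by $m^{O(1)}$. Since
$P_j^{t_*}v_j=\sum_\mu I_\mu(v_j)\,p^\mu_{t_*}$, mixing gives
$\|P_j^{t_*}v_j\|\le m^{O(1)}D^{-c}$. As $P_j$ does not increase the norm,
\begin{equation}\label{layer}
\|v_j\|\le t_*\|P_jv_j-v_j\|+\|P_j^{t_*}v_j\|\le Cm^2h^2=Ch/m^3 .
\end{equation}
Each layer is thus filled to nearly the same fraction $\theta_j$
throughout the graph.

If $i<j$, then on every edge either $y_i=\delta_i$ or $y_j=0$. Therefore
\begin{equation}
\min(1-\theta_i,\theta_j)\,\|\delta_i\wedge\delta_j\|\le\|v_i\|+\|v_j\| .
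\end{equation}
By (\ref{loc1}) and (\ref{layer}), $\min(1-\theta_i,\theta_j)\le C_1/m^3$
for a constant $C_1$. Let $j_*$ be the first index with
$1-\theta_{j_*}>C_1/m^3$, or $j_*=m^7$ if there is none. Then $\theta_j$
is within $C_1/m^3$ of 1 for $j<j_*$, and within $C_1/m^3$ of 0 for
$j>j_*$. Summing over the layers,
\begin{equation}
\|(x\vee Y_0)-Y_{j_*}\|\le m^7\cdot Ch/m^3+h\le C/m .
\end{equation}
Finally $\|(x\vee Y_0)-x\|\le\|Y_0\|=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Existence and uniqueness were proved in Section~\ref{sec:flow}. Fix
$a<\tau/2$, and let $x=x(t)$ be the scaled edge counts of the game. We
have $x_{(\mu,\sigma)}=(n_\mu+\sigma\kappa_\mu)/2$ and
$|I_\mu(x)-n_\mu|\le1/\ell$. Lemma~\ref{clip} therefore gives
$\Delta(x)\le2\epsilon\le h^2$. By (\ref{clipeq}) and (\ref{count}),
$x=O(m^{3/2})$ with high probability. So Lemma~\ref{rigid} applies.

Since $\|x\|=\tau/2+o(1)$, the index that it provides satisfies
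$|a+jh-\tau/2|\le a+o(1)$. By order and mass preservation,
$\|Y_j-F^r(\tau/2)\|=|a+jh-\tau/2|$. Hence
\begin{equation}
\|x-F^r(\tau/2)\|\le2a+o(1).
\end{equation}
The local averaging used for (\ref{loc1}), together with (\ref{cauchy}),
shows that the empirical distribution of
$\bigl(Z_\mu,I_\mu(F^r(\tau/2))\bigr)$ converges to the law of $(Z,n)$.
Since $a$ is arbitrarily small, the empirical distribution of
$(Z_\mu,n_\mu(t))$ has the same limit. For random histories,
(\ref{bern}) gives the limit $(Z,\tau)$ instead.

By Lemmas~\ref{linear} and \ref{clip}, at all times
\begin{equation}
\kappa_\mu=[Z_\mu]_{n_\mu}+O(\epsilon),\qquad
-\sqrt NA^\mu=Z_\mu-[Z_\mu]_{n_\mu}+O(\epsilon).
\end{equation}
With the symmetry of $Z$, this gives the stated limit law. The empirical
fourth moment of the $Z_\mu$ is bounded in probability, so averages of
continuous functions bounded by $C(1+|Z_\mu|^3)$ converge too. This proves
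(\ref{H}) and (\ref{W}). For (\ref{vol}), the visits to $\mu$ contribute a
Riemann sum of mesh $1/\ell$ for $\int_0^{n_\mu}(|Z_\mu|-s)_+^2\,ds$.
After averaging over $\mu$, the error is $O((1+\tau)m\epsilon)$, which
tends to zero.
\end{proof}

\section{\label{sec:wealth}Wealth Spread and Predictability}

\begin{proof}[Proof of Theorem~\ref{props}]
(a) The variables $n$ and $[Z]_n$ are uncorrelated, so Eq.~(\ref{rde})
gives $4\Var X=\Var n+W(\tau)$. Since $\Var n=2\Var X$, the claim follows.

(b) Let $q=\PP(X>0)$, so that $\PP(n>0)=2q-q^2$. When $n>0$, the output is
positive if $Z>0$, or if $Z<0$ and $n>|Z|$. Thus
$q=\frac12(2q-q^2)+\frac12\PP(n>|Z|)$, which gives $\PP(n>|Z|)=q^2$.

Part (a) can be rewritten as $\E(n^2-Z^2)_+=\tau^2$. For each $s>0$ there
is $c_s>0$ such that the average of $(n^2-Z^2)_+$ over $Z$ is at least
$c_sn$ whenever $n\ge s$. Hence $\E[n;\,n\ge s]=O(\tau^2)$, while
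$\E n=\tau$. The density of $|Z|$ is continuous and has its maximum
$\sqrt{2/\pi}$ at zero. It follows that
$q^2=\PP(|Z|<n)\sim\sqrt{2/\pi}\,\tau$ as $\tau\to0$, and
$\PP(n>0)\sim2q$.

(c) The function $s\mapsto\E(|Z|-s)_+^2$ is strictly convex on
$[0,\infty)$, and $\Var n=W(\tau)>0$. Jensen's inequality gives
$H>H_{\rm rand}$. The asymptotics of $H_{\rm rand}$ is the usual Gaussian
tail estimate.

Given $n$, the variable $[Z]_n$ is symmetric and bounded in modulus by
$|Z|$. Induction on the iterates $X^{(j)}$ and Fatou's lemma therefore
give $\E e^{-s(X-\tau/2)}\le e^{s^2/4}$. For $s\ge1$ we deduce
$H\le C\,\E e^{s(|Z|-n)}\le Ce^{s^2-s\tau}$. Taking $s=\tau/2$ gives
$H\le Ce^{-\tau^2/4}$ for $\tau\ge2$.

For the lower bound put $p(y)=\PP(X\le\tau/2-y)$, with $0\le y\le\tau/2$.
When $Z<0$ we have $\phi(n,Z)=(n+Z)_+/2$. Using this and $\Var n\le1$,
\begin{equation}
p(y)\ge p(y/2)^2\,\PP(Z\le-y),\qquad
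p(y)\ge\tfrac34\,\PP(Z\le-2y-2).
\end{equation}
Start from $y=\tau/4$, apply the first inequality $J$ times, and then
apply the second. As $\tau\to\infty$ with $J$ fixed, this gives
$-\log p(y)\le(1+2^{1-J}+o(1))y^2$. Since $J$ is arbitrary,
\begin{equation}
H(\tau)\ge p(\tau/4)^2\,\PP(|Z|\ge\tau/2+1)\ge e^{-(1+o(1))\tau^2/4}.
\end{equation}
\end{proof}

Part (a) says that, in scaled units, the spread of wealth equals the
spread of history frequencies at every time. As $\tau\to\infty$, we have
$W(\tau)\to1$, which corresponds to an unscaled wealth spread
$D\ell^2=\pi\rho D/2$. For $D=2$ this expression is the value $\pi\rho$
found in \cite{wlg}.

\section{\label{sec:discuss}Discussions}

In the regime (\ref{regime}), real and random histories lead to the same
final payoffs to leading order, but by different routes. With random
histories, all imbalances are corrected at the same rate. With real
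histories, an unbalanced vertex sends all its visits along one edge, and
so deprives other histories of the visits that they need. At large memory
and small scaled time $\tau$, the limiting flow is carried by a fraction
of order $\sqrt\tau$ of the histories. This quantifies the confinement
noticed in \cite{jefferies}.

The factor $\sqrt2$ has a similar origin. A history may be late because
its own imbalance is large, which contributes a variance 1 to $G_e$. It
may also be late because its $2^i$ predecessors at distance $i$ divert the
walk, which contributes a variance $2^{-i}$. These upstream contributions
add up to 1, as much as the history's own.

Our results concern two strategies per agent and vanishing complexity
$D/N$. They do not address the phase transition at finite complexity, or
the small fluctuations left in the steady state. The bound
$D\le N^{1/3-\beta}$ is needed only to make the error in
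Lemma~\ref{linear} small, so a sharper estimate there would extend the
solution to larger memories. A second open case is fixed $\rho$ with
$m\to\infty$. The counts then remain discrete, and the linearization on
which Section~\ref{sec:mix} rests is no longer available.

\end{document}
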